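# Convex Lower and Upper Bounds of Arbitrary Order for Scalar ODEs by Collocation, with an Application to Stationary Gas Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habeck, Pfetsch, and Ulbrich solve ODE constrained network problems globally with second order schemes whose results are convex and lie on a known side of the exact solution. We ask how high the order of such a scheme can be. We consider scalar ODEs and Runge–Kutta methods with distinct nodes in $[0,1]$ and positive weights. For convex right-hand sides and small steps, convexity imposes no limit on the order. If the side is to be determined by the sign of the $(r+1)$st derivative of the solution, then, for even $r$ and small steps, order $r$ is attainable with $r$ stages and not with fewer. Our main result is that this barrier disappears for autonomous equations whose right-hand side is a Stieltjes function. For every $n\ge2$, the Gauss method with $n$ stages yields a lower bound and the Lobatto IIIA method with $n+1$ stages an upper bound. Both have order $2n$, and the step size condition does not depend on $n$. This covers subsonic isothermal gas flow in horizontal pipes. For Mach numbers up to $0.8$, we obtain convex enclosures with a number of steps that is logarithmic in the pipe length and a number of stages that is logarithmic in the reciprocal of the tolerance.

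## 1. Introduction

We consider scalar initial value problems with a parameter $x$,

$$y(0)=y^0,\qquad \partial_s y(s)=f\big(s,x,y(s)\big),\quad s\in[0,S], \tag{1}$$

and their solution operator $F(x,y^0)=y(S)$. Every pipe of a stationary gas network contributes one such problem, with the pressure as state and the mass flow as parameter.

Habeck, Pfetsch, and Ulbrich [7] solve mixed-integer problems on such networks by branch-and-bound. Their algorithm needs estimators $F^\ell\le F\le F^u$ that converge uniformly to $F$, and it uses their convexity to generate cuts. They obtain the estimators by running discretization schemes whose error has a known sign, so that no remainder term has to be evaluated. For a horizontal pipe, the explicit midpoint rule provides $F^\ell$ and the trapezoidal rule provides $F^u$.

All estimators constructed in [7] have order two, and the reported grids have several thousand points on a single pipe. This suggests the following question.

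*How high can the order of a Runge–Kutta method be if its result has to be convex and has to lie on a prescribed side of the exact solution?*

If $f$ does not depend on $y$, the answer is classical. The Gauss and Lobatto rules of order $2n$ enclose an integral whenever the $2n$th derivative of the integrand has constant sign. For differential equations, however, the stage values are only accurate to about half of this order, and their errors enter the leading error term with both signs.

We answer the question in three parts, for methods with distinct nodes in $[0,1]$ and positive weights.

- **Convexity (Section 2).** Every such method preserves convexity for small steps. For the Gauss, Radau, and Lobatto collocation methods, $h|\partial_yf|\le\frac14$ suffices for every number of stages.
- **Sign conditions (Section 3).** For every even $r$, there are methods of order $r$ with $r$ stages that give lower and upper bounds for small steps whenever $\partial_s^{r+1}y\ge0$. Fewer stages are impossible. Even the sign pattern of all derivatives in the gas problem, together with the sign of $\partial_yf$, cannot certify an order above $n+1$ with $n$ stages.
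- **Maximal order (Section 4).** If $f$ is autonomous and a Stieltjes function of $y$, then the Gauss, Radau, and Lobatto methods with $n\ge2$ stages are nevertheless one-sided, at their full orders $2n$, $2n-1$, and $2n-2$. The step size condition is explicit and independent of $n$.

Section 5 applies the last result to horizontal pipes, and the second to inclined pipes along which the pressure falls, under a slope condition from [7]. As in [7], we assume that the schemes are evaluated exactly.

### 1.1. Literature Review

The closest results are those of [7]. Corollary 3.11 and Lemma 3.12 there treat the trapezoidal rule, which is the Lobatto IIIA method with two stages.

Guaranteed enclosures of high order are usually computed by bounding a remainder in interval arithmetic. See Nedialkov and Jackson [12] for Hermite–Obreschkoff schemes and Alexandre dit Sandretto and Chapoutot [1] for Runge–Kutta schemes. Two-sided Runge–Kutta methods in the tradition of Gorbunov and Shakhov [5] pair two formulas whose leading error terms have opposite signs, which gives bounds in an asymptotic sense. We are not aware of an earlier result stating that the unmodified Gauss and Lobatto methods of all orders enclose the solutions of a class of nonlinear equations.

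For convexity of the exact solution operator, see Keller-Ressel, Mayerhofer, and Smirnov [10]. Convex relaxations of general parametric ODEs were developed by Sahlodin and Chachuat [14] and by Scott and Barton [16]. Arguments that write a Runge–Kutta step as a convex combination of Euler steps are limited to order six, see Kraaijevanger [11]. We use Hager's adjoint scheme [8] instead, together with the Legendre transformation of the Runge–Kutta matrix from Hairer and Wanner [9]. Section 3 uses Peano kernels [3] and the test equation of Prothero and Robinson [13].

The isothermal pipe equation is separable and has closed-form first integrals [6, 17], so $F$ can also be evaluated by other means. Our subject is what standard integrators guarantee.

## 2. Convexity of Runge–Kutta Schemes

A Runge–Kutta method with matrix $A=(a_{ij})$ and weights $b_i$ maps a value $y$ at position $s$ to $y_+$ by

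$$\eta_i=y+h\sum_{j=1}^n a_{ij}f(s+c_jh,x,\eta_j),\qquad y_+=y+h\sum_{j=1}^n b_jf(s+c_jh,x,\eta_j). \tag{2}$$

On a grid $0=s_0<\dots<s_N=S$ with $h_i=s_{i+1}-s_i$, it produces values $y_0=y^0,y_1,\dots,y_N$. The following assumption holds throughout.

**ASSUMPTION 1.** *The nodes $c_i=\sum_ja_{ij}$ satisfy $0\le c_1<\dots<c_n\le1$. The weights are positive and sum to $1$.*

We define the error functionals

$$E[\phi]=\int_0^1\phi\,dt-\sum_jb_j\phi(c_j),\qquad E_i[\phi]=\int_0^{c_i}\phi\,dt-\sum_ja_{ij}\phi(c_j).$$

For a *collocation method*, all of them vanish on polynomials of degree less than $n$, and the order is the least $r$ with $E[t^r]\ne0$. In this case $\eta_i=u(c_i)$ and $y_+=u(1)$, where the polynomial $u$ of degree at most $n$ satisfies $u(0)=y$ and $u'(c_i)=hf(s+c_ih,x,u(c_i))$; see [9].

Let $P_k$ be the Legendre polynomials on $[0,1]$ with $P_k(1)=1$. We call the following collocation methods with $n\ge2$ *classical*. They satisfy Assumption 1.

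| method | nodes are the zeros of | order $r$ | sign $\omega$ |
|---|---|---|---|
| Gauss | $P_n$ | $2n$ | $+1$ |
| Radau IIA | $P_n-P_{n-1}$ | $2n-1$ | $+1$ |
| left Radau | $P_n+P_{n-1}$ | $2n-1$ | $-1$ |
| Lobatto IIIA | $P_n-P_{n-2}$ | $2n-2$ | $-1$ |

Applying $E$ to the product of the node polynomial and $P_j$, where $j=r-n$, gives

$$E[t^r]=\frac{(-1)^r\omega}{(2j+1)\binom{2n}{n}\binom{2j}{j}}. \tag{3}$$

In particular, $E[\phi^2]\le0$ for all polynomials $\phi$ of degree less than $n$. Let $I$ denote interpolation at the nodes and $\|\cdot\|_2$ the norm of $L^2(0,1)$. We obtain the inequality of Erdős and Turán [4],

$$\|I\phi\|_2\le\max_i|\phi(c_i)|. \tag{4}$$

Hence $\|A\|_\infty\le1$ for the classical methods.

For any method, we define the adjoint matrix $\hat A=(b_ja_{ji}/b_i)_{ij}$.

**LEMMA 2.1.** *Let $f$ be $C^2$ in $(x,y)$ and let $\gamma\ge\max\{1,\|\hat A\|_\infty\}$. Consider a solution of (2). Suppose that at all of its stages, $h|\partial_yf|\le1/(2\gamma)$ and the Hessian of $f$ in $(x,y)$ is positive semidefinite. Then this solution extends to a locally unique $C^2$ function of $(x,y)$. At the given point, $\partial_yy_+\ge0$ and the Hessian of $y_+$ is positive semidefinite.*

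*Proof.* Let $k_j=hf(s+c_jh,x,\eta_j)$, let $\zeta_j$ be the value of $h\partial_yf$ at stage $j$, and set $Z=\operatorname{diag}(\zeta)$ and $\Delta=\operatorname{diag}(b)$. The stage equations for $k$ have the Jacobian $\mathrm{Id}-ZA$, and

$$\Delta^{-1}(\mathrm{Id}-ZA)^\top\Delta=\mathrm{Id}-\hat AZ.$$

Since $\|\hat AZ\|_\infty\le\frac12$, the implicit function theorem applies. Moreover, $w=(\mathrm{Id}-\hat AZ)^{-1}\mathbf 1$ satisfies $|w_i-1|\le1$, and $b^\top(\mathrm{Id}-ZA)^{-1}=(\Delta w)^\top$.

Differentiate twice along a line in $(x,y)$. This gives $(\mathrm{Id}-ZA)\ddot k=H$, where $H_i\ge0$ is the Hessian form of $hf$ at stage $i$ in the direction $(\dot x,\dot\eta_i)$. Therefore

$$\ddot y_+=\sum_ib_iw_iH_i\ge0.$$

In the same way, $\partial_yy_+=1+\sum_ib_iw_i\zeta_i\ge1-1/\gamma\ge0$. ∎

The explicit midpoint rule has a zero weight, and for it $b^\top(\mathrm{Id}-ZA)^{-1}=(\zeta_2/2,\,1)$. This explains why [7, Lemma 3.8] needs $\partial_yf\ge0$.

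**LEMMA 2.2.** *Every classical method satisfies $\|\hat A\|_\infty\le2$.*

*Proof.* We identify polynomials with their values at the nodes and set $\langle v,w\rangle=\sum_ib_iv_iw_i$. Then $\hat A$ is the adjoint of $A$, and $P_0,\dots,P_{n-1}$ form an orthogonal basis. Let $d=n-1$ for the Lobatto method and $d=n$ otherwise. Then $\langle P_k,P_k\rangle=1/(2k+1)$ for $k<d$.

With the convention $P_{-1}=-P_0$, we have

$$AP_k=\int_0^tP_k=\frac{P_{k+1}-P_{k-1}}{2(2k+1)},\qquad 0\le k<n.$$

For the Lobatto method, this vanishes at the nodes if $k=n-1$.

Let $\|v\|_\infty\le1$, $\mu_k=\langle v,P_k\rangle$, and $\phi=\sum_{k=0}^{d-1}(2k+1)\mu_kP_k$. Then

$$\hat Av=\frac12\sum_{k=0}^{d-1}(\mu_{k+1}-\mu_{k-1})P_k=\int_t^1\phi+\frac12\big(\mu_dP_{d-1}+\mu_{d-1}P_d\big).$$

Bessel's inequality gives $\|\phi\|_2\le1$. Since $|P_k|\le1$ and $|\mu_k|\le1$, the claim follows. ∎

**COROLLARY 2.3.** *Let $X$ be open and convex, and let $f(s,\cdot,\cdot)$ be $C^2$ and convex on $X\times\mathbb R$ with $|\partial_yf|\le B$. If*

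$$2h_iB\max\{1,\|A\|_\infty,\|\hat A\|_\infty\}\le1\quad\text{for all }i,$$

*then $y_N$ is well defined, convex in $(x,y^0)$, and nondecreasing in $y^0$. For all classical methods, $h_iB\le\frac14$ suffices.*

*Proof.* The stage equations are uniquely solvable by contraction. By Lemma 2.1, each step is convex in $(x,y)$ and nondecreasing in $y$, and these properties are preserved under composition. The last statement follows from (4) and Lemma 2.2. ∎

## 3. Bounding Schemes from Sign Conditions

The trapezoidal rule gives upper bounds if $\partial_s^3y\ge0$ and the steps are small [7, Corollary 3.11]. We first determine how far this type of hypothesis reaches. The parameter $x$ is suppressed.

**DEFINITION 3.1.** *A method is* lower (upper) $r$-bounding *if there is $\varrho>0$ with the following property. Whenever $|\partial_yf|\le B$ on $[0,S]\times\mathbb R$, the solution is $C^{r+1}$ with $\partial_s^{r+1}y\ge0$, and $h_iB\le\varrho$ for all $i$, we have $y_i\le y(s_i)$ (respectively, $y_i\ge y(s_i)$) for all $i$.*

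**THEOREM 3.2.** *For every even $r\ge2$, there are a lower and an upper $r$-bounding collocation method with $r$ stages, order $r$, and positive weights.*

*Proof.* For the lower bound, start from the Gauss rule with $r/2$ nodes and set $e=r$. For the upper bound, start from the Lobatto rule with $r/2+1$ nodes and set $e=r-1$. Add distinct interior nodes, each with weight $\epsilon$, until there are $r$ nodes.

We adjust the original weights and the original interior nodes so that the rule remains exact for degree less than $r$. These are $r$ unknowns. At $\epsilon=0$, the Jacobian is nonsingular by uniqueness of Hermite interpolation. Hence the adjustment exists for small $\epsilon>0$, and the weights remain positive. The resulting rule is interpolatory, and we take the collocation method with its nodes.

By Peano's theorem, $E[\phi]=\int_0^1K\phi^{(r)}$, where

$$(r-1)!\,K(\tau)=E\big[(t-\tau)_+^{r-1}\big]=E\big[(\tau-t)_+^{r-1}\big].$$

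For $\epsilon=0$, the kernel is positive on $(0,1)$ in the Gauss case and negative in the Lobatto case. Indeed, the right-hand side is the integral of the Hermite interpolation error of the truncated power, which has one sign and does not vanish identically.

Below the smallest positive node, we have $K(\tau)=\tau^r/r!-b\,\tau^{r-1}/(r-1)!$, where $b$ is the weight at $0$, or zero if $0$ is not a node. The same holds at the other end. Thus $K(\tau)/(\tau(1-\tau))^e$ is continuous in $(\tau,\epsilon)$ up to the endpoints and has no zero for $\epsilon=0$. Fix $\epsilon>0$ so small that it still has no zero. In particular, the order is $r$.

The Peano kernels of the $E_i$ are $O\big((\tau(1-\tau))^e\big)$ by the same two formulas. Hence there is $C\ge1$ with

$$|E_i[\phi]|\le C\,|E[\phi]|\qquad\text{whenever }\phi^{(r)}\ge0.$$

Now consider a step from position $s$ with incoming error $\delta$, taken as exact value minus computed value. Let $\phi(t)=h\,\partial_sy(s+th)$. By the mean value theorem, the stage errors $\delta_i$ and the outgoing error $\delta_+$ satisfy

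$$\delta_i=\delta+E_i[\phi]+\sum_ja_{ij}\zeta_j\delta_j,\qquad \delta_+=\delta+E[\phi]+\sum_jb_j\zeta_j\delta_j,$$

with $|\zeta_j|\le\varrho$. Choose $\varrho$ with $2\varrho\max\{C,\|A\|_\infty\}\le1$. Then $|\delta_i|\le2(|\delta|+C|E[\phi]|)$, and so

$$\big|\delta_+-\delta-E[\phi]\big|\le|\delta|+|E[\phi]|.$$

If $\delta$ is zero or has the sign of $K$, the same is therefore true for $\delta_+$. Induction completes the proof. ∎

By Corollary 2.3, these bounds are convex for convex $f$, after possibly decreasing $\varrho$. The number of stages is optimal.

**PROPOSITION 3.3.** *Consider a method with $n$ stages and order $r$.*

1. *If $r>n$, the method is neither lower nor upper $r$-bounding.*
2. *If $r>n+1$, then for every $B>0$ there are two linear equations on $[0,1]$ with $-B\le\partial_yf\le0$ and the following properties. They have a common solution with $(-1)^{j-1}\partial_s^jy\ge0$ for all $j\ge1$. One step with $h=1$ gives $y_1<y(1)$ for the first equation and $y_1>y(1)$ for the second.*

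*Proof.* Let $k$ be the least degree such that $d_i=E_i[t^k]$ is nonzero for some $i$. We claim that $k\le n$. For $n\ge2$, the functional $E_2-E_1$ does not vanish on the node polynomial. For $n=1$, order two forces $c_1=\frac12$, and then $E_1[t]\ne0$.

Let $y$ be a polynomial whose derivative has leading term $\pm s^k$, and let $\ell_i$ be the Lagrange polynomial of the node $c_i$. For small $\epsilon>0$, consider

$$f(s,\eta)=\partial_sy(s)-\epsilon\,\ell_i(s)^2\big(\eta-y(s)\big).$$

Since $k<r$, the quadrature is exact for $\partial_sy$. Solving stage $i$ gives

$$y_1-y(1)=\pm\frac{\epsilon\,b_id_i}{1+\epsilon a_{ii}}.$$

Both signs are compatible with $\partial_s^{r+1}y=0$, which proves the first claim.

If $r\ge k+2$, the order conditions

$$\sum_ib_ic_i^{k+1}=\frac1{k+2},\qquad\sum_{i,j}b_ia_{ij}c_j^k=\frac1{(k+1)(k+2)}$$

give $\sum_ib_id_i=0$. Hence the $d_i$ take both signs. The choice $\partial_sy=(1-s)^k$ proves the second claim. ∎

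The sign pattern in the second claim is that of the horizontal gas pipe. Thus, sign conditions of the kind used in [7] cannot show that a Gauss method with $n\ge2$ gives a bound there. A different property of the equation is needed.

## 4. Bounding Schemes of Maximal Order

We now consider autonomous equations.

**ASSUMPTION 2.** *The right-hand side is a nonzero Stieltjes function on $(y_*,\infty)$. That is,*

$$f(y)=f_\infty+\int_{[0,\infty)}\frac{d\mu(\xi)}{y-y_*+\xi}$$

*with $f_\infty\ge0$ and a nonnegative measure $\mu$ for which the integral is finite.*

The relevant length scale is the distance that the solution needs to get from $y_*$ to $y$,

$$\Theta(y)=\int_{y_*}^y\frac{d\eta}{f(\eta)}.$$

In the lemmas and proofs we shift $y$ so that $y_*=0$.

A *complete Bernstein function* is a function of the form

$$g(y)=\alpha+\beta y+\int_{(0,\infty)}\frac{y}{y+\xi}\,d\rho(\xi),\qquad\alpha,\beta\ge0,\quad\rho\ge0,\quad\int\frac{d\rho(\xi)}{1+\xi}<\infty. \tag{5}$$

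We use two facts from [15, Theorems 6.2 and 7.3].

- A nonnegative function on $(0,\infty)$ has the form (5) if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part in the upper half-plane. In particular, the class is closed under composition.
- A positive function $f$ is Stieltjes if and only if $g=1/f$ has the form (5).

From now on, $g=1/f$ and $Y=\Theta^{-1}$. The solution of (1) is $y(s)=Y(\Theta(y^0)+s)$. The first assertion of the next lemma is a form of a lemma of Ando [2].

**LEMMA 4.1.** *The function $Y$ is a complete Bernstein function with $Y(0)=0$, and $Y'$ is a Stieltjes function. Moreover,*

$$f(y)\le\frac{y}{\Theta(y)},\qquad0\le-f'(y)\le\frac1{2\Theta(y)}. \tag{6}$$

*Proof.* The function $g$ is positive, nondecreasing, and concave. Hence $\Theta(y)\le yg(y)$ and $\frac12g(y)^2\ge\int_0^ygg'\ge g'(y)\Theta(y)$, which gives (6).

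If $g$ is constant, the remaining claims are trivial. Otherwise $\Theta'=g$ has positive imaginary part in the upper half-plane, so $\Theta$ is injective there.

Write $\Theta(z)=z\bar g(z)$ with $\bar g(z)=\int_0^1g(\tau z)\,d\tau$, and let $0\le\arg z\le\varphi<\pi$. Each of $1$, $z$, and $z/(z+\xi)$ has its argument in $[0,\varphi]$. Its modulus lies between its value at $|z|$ and that value divided by $\cos(\varphi/2)$. Therefore $\arg\bar g(z)\in[0,\varphi]$, and $|\Theta(z)|/\Theta(|z|)$ is bounded above and below by positive constants.

Let $w$ have argument $\varphi\in(0,\pi)$. Consider the map

$$(\ln|z|,\arg z)\mapsto\big(\ln|\Theta(z)/w|,\ \arg z+\arg\bar g(z)-\varphi\big)$$

on $[-M,M]\times[0,\varphi]$. For large $M$, its components have opposite signs on the corresponding opposite sides. By the Poincaré–Miranda theorem, $\Theta(z)=w$ for some $z$, which lies in the upper half-plane.

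Thus $\Theta^{-1}$ maps the upper half-plane holomorphically into itself. Near the positive axis it agrees with the local inverse of $\Theta$, so it continues $Y$. By reflection, $Y$ is a complete Bernstein function. Then so is $g\circ Y$, and $Y'=1/(g\circ Y)$ is Stieltjes. ∎

We now fix a classical method and one step from $y^0$ with

$$R:=\Theta(y^0)/h\ge2.$$

The idea is to expand everything in the Chebyshev polynomials $T_k$ and $U_k$ of the variable $z=1-2t=\cos\vartheta$. The coefficients of the exact solution have one sign and decay geometrically. We will show that the collocation polynomial inherits both properties.

Let $v(t)=Y(\Theta(y^0)+ht)$ be the exact solution in local time. In the Stieltjes representation of $Y'$, substitute $\frac12(\tau+\tau^{-1})=1+2R+2\xi/h\ge5$ with $\tau<1$. This gives

$$v'(t)=\int_{[0,\theta]}\frac{d\nu(\tau)}{1-2\tau z+\tau^2},\qquad\theta=5-\sqrt{24}<0.1011,$$

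with a finite measure $\nu\ge0$. The constant term corresponds to an atom at $\tau=0$. With $m_k=\int\tau^{k-1}d\nu$, the generating function of the $U_k$ yields

$$v'=\sum_{k\ge1}m_kU_{k-1}(z),\qquad v=\bar v-\sum_{k\ge1}\frac{m_k}{2k}T_k(z),\qquad0\le m_{k+1}\le\theta m_k. \tag{7}$$

These expansions hold for $-1\le z<1+2R$.

The constant $\bar v$ is the mean of $v$ with respect to $\vartheta$, and the mean of $t$ is $\frac12$. Since $v$ is concave, (6) implies

$$0<m_1\le v'(0)\le\frac{y^0}{R},\qquad\bar v\le\Big(1+\frac1{2R}\Big)y^0. \tag{8}$$

**LEMMA 4.2.** *The stage equations have exactly one solution with $\eta_i\ge y^0$ for all $i$. Its collocation polynomial satisfies $u>y^0$ on $(0,1]$ and has the form*

$$u=\bar u-V,\qquad V=\sum_{k=1}^n\frac{\tilde m_k}{2k}T_k(z).$$

*With $\tilde m_k=0$ for $k>n$, we have*

$$0\le\tilde m_k\le\tfrac95m_k,\qquad\tilde m_{k+1}\le\tfrac15\tilde m_k,\qquad y^0<\bar u\le\tfrac97y^0. \tag{9}$$

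*Proof.* Let $\bar f(y)=f(\max\{y,y^0\})$. By (6), $h\bar f$ has Lipschitz constant at most $\frac14$. By (4), the map $u\mapsto y^0+h\int_0^tI[\bar f\circ u]$ is a contraction in the maximum norm. Let $u$ be its fixed point.

We have $(1-2\tau z+\tau^2)^{-1}=(1-\tau^2)^{-1}\big(1+2\sum_{k\ge1}\tau^kT_k(z)\big)$. Truncating this series and integrating gives a polynomial $\phi$ of degree less than $n$ with

$$\|v'-\phi\|_\infty\le\frac{2m_{n+1}}{(1-\theta)(1-\theta^2)}\le\tfrac94m_{n+1}.$$

Hence $\|Iv'-v'\|_2\le\frac92m_{n+1}$ by (4). Furthermore,

$$u'-v'=hI[\bar f\circ u-\bar f\circ v]+Iv'-v'.$$

Since $\|u-v\|_\infty\le\|u'-v'\|_2$, we obtain

$$\|u-v\|_\infty\le\|u'-v'\|_2\le6m_{n+1}. \tag{10}$$

Thus the error is of the size of the first neglected coefficient. For $k\le n$, orthogonality of the $U_k$ gives

$$|\tilde m_k-m_k|=\frac4\pi\Big|\int_0^1(u'-v')\sin k\vartheta\,dt\Big|\le\frac{24}{\pi}m_{n+1}\le\tfrac45\theta^{n-k}m_k.$$

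So $\frac15m_k\le\tilde m_k\le\frac95m_k$ for $k\le n$. For $k<n$, we get

$$\tilde m_{k+1}\le\frac{9\theta/5}{1-4\theta/5}\,\tilde m_k\le\tfrac15\tilde m_k.$$

Since $n\ge2$, (8) and (10) give $\bar u\le(\frac54+3\theta^2)y^0\le\frac97y^0$.

Finally, all $\tilde m_k$ are nonnegative and $\tilde m_1>0$. Hence $V(0)>0$ and $V(t)<V(0)$ on $(0,1]$. It follows that $\bar u>y^0$ and $u>y^0$ on $(0,1]$, so $u$ solves the original stage equations. Any other solution with all $\eta_i\ge y^0$ would be a second fixed point. ∎

**LEMMA 4.3.** *For every $\xi\ge0$, the function $\psi_\xi=u'/(u+\xi)$ satisfies $\omega E[\psi_\xi]\ge0$.*

*Proof.* We first examine $E$ on the polynomials $T_k=T_k(1-2t)$. It vanishes for $k<r$. Since $|\int_0^1T_k\,dt|\le1/(k^2-1)$ for $k\ge2$, with value $0$ for odd $k$, we have

$$|E[T_2]|\le\tfrac43,\qquad|E[T_k]|\le\tfrac{16}{15}\quad(k\ge3). \tag{11}$$

Let $W_k=4^k/\binom{2k}{k}$ and $j=r-n$. The leading coefficient of $T_r$ in $t$ is $(-1)^r2^{2r-1}$. Hence (3) gives

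$$\omega E[T_r]=\frac{W_nW_j}{2(2j+1)}\ge\frac23. \tag{12}$$

For $j\ge1$, the inequality holds because $W_k$ and $W_k^2/(2k+1)$ increase and $W_1=2$. For $j=0$, we have $n=2$ and the value $\frac43$.

Write $\psi=\psi_\xi$, $w=u'$, and $\Lambda=\bar u+\xi$. Hats denote the Fourier coefficients in $\vartheta$, which are even in $k\in\mathbb Z$. We have $\hat V_0=0$, $\hat V_k=\tilde m_k/(4k)$ for $k\ge1$, and $\hat w_k=\tilde m_{k+1}+\tilde m_{k+3}+\cdots$ for $k\ge0$. Therefore (9) implies

$$\hat w_{k+1}\le\tfrac15\hat w_k\ \ (k\ge0),\qquad\hat V_{k+1}\le\tfrac15\hat V_k\ \ (k\ge1),\qquad\sum_{k\ge1}\hat V_k=\frac{\bar u-y^0}{2}\le\frac\Lambda9.$$

The series $\psi=\sum_{l\ge0}wV^l/\Lambda^{l+1}$ shows that the $\hat\psi_k$ are nonnegative and summable. From $\Lambda\psi=w+V\psi$, we obtain for $k\ge0$

$$\begin{aligned}
\Lambda\hat\psi_{k+1}&=\hat w_{k+1}+\sum_{l\ge1}\hat V_{l+1}\hat\psi_{k-l}+\hat V_1\hat\psi_k+\sum_{l\ge1}\hat V_l\hat\psi_{k+1+l}\\
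&\le\tfrac15\Lambda\hat\psi_k+\tfrac19\Lambda\hat\psi_k+\sum_{l\ge1}\hat V_l\hat\psi_{k+1+l}.
\end{aligned}$$

Let $\Psi=\sum_{k>r}\hat\psi_k$. Summation over $k\ge r$ gives $\Psi\le\frac{14}{45}(\hat\psi_r+\Psi)+\frac19\Psi$, that is, $\Psi\le\frac7{13}\hat\psi_r$. With (11) and (12), we conclude that

$$\omega E[\psi]\ge2\hat\psi_r\Big(\frac23-\frac{16}{15}\cdot\frac7{13}\Big)\ge0.\qquad∎$$

**PROPOSITION 4.4.** *If $R\ge2$, then $y_1=u(1)$ satisfies*

$$0\le\omega\big(\Theta(y^0)+h-\Theta(y_1)\big)\le\frac{5h}{T_r(R)}.$$

*Proof.* The function $g(u)u'$ has the integral $\Theta(y_1)-\Theta(y^0)$, and it equals $h$ at every node. Since $E[u']=0$, it follows that

$$\Theta(y^0)+h-\Theta(y_1)=E[\chi],\qquad\chi=\big(g(\bar u)-g(u)\big)u'.$$

By (5),

$$\chi=\beta Vu'+\int\xi\Big(\psi_\xi-\frac{u'}{\bar u+\xi}\Big)d\rho(\xi).$$

By Lemma 4.3, $\omega E$ is nonnegative on the integrand. It is also nonnegative on $Vu'$, which is the uniform limit of $\xi$ times the integrand as $\xi\to\infty$. This proves the first inequality.

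For the second, note that $g(\bar u)-g(\bar u-V)$ is a power series in $V$ with nonnegative coefficients, convergent for $|V|<\bar u$. Hence $\chi=\sum_k\chi_kT_k(z)$ with $\chi_k\ge0$. We evaluate this series at $z=R$, that is, at $t_*=(1-R)/2$.

At this point, the argument of $Y$ is $(\Theta(y^0)+h)/2$. Concavity of $Y$ gives $v(t_*)\ge\frac12(1+1/R)y^0$. Since $Y'$ is Stieltjes, we also have $v'(t_*)\le2v'(0)=2h/g(y^0)$. By (7), (8), and (9),

$$V(t_*)\le\tfrac95\big(\bar v-v(t_*)\big)\le\tfrac9{10}y^0<\bar u,\qquad u'(t_*)\le\frac{18h}{5g(y^0)}.$$

Since $g(y)/y$ is nonincreasing,

$$g(\bar u)-g\big(u(t_*)\big)\le V(t_*)\frac{g(\bar u)}{\bar u}\le\tfrac9{10}\,g(y^0).$$

All series involved have nonnegative terms, so

$$T_r(R)\sum_{k\ge r}\chi_k\le\sum_k\chi_kT_k(R)=\chi(t_*)\le3.24\,h.$$

By (11), $|E[\chi]|\le\frac43\sum_{k\ge r}\chi_k\le5h/T_r(R)$. ∎

We can now prove the main result. We write $\varepsilon_r=5/T_r(2)\le10\,(2+\sqrt3)^{-r}$.

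**THEOREM 4.5.** *Let Assumption 2 hold, let $\Theta(y^0)\ge\Theta_*>0$, and let the grid satisfy*

$$h_i\le\tfrac12\Theta_*+\tfrac25s_i,\qquad i=0,\dots,N-1. \tag{13}$$

*Apply a classical method of order $r$, taking in each step the solution of Lemma 4.2.*

1. *All steps are well defined, and*
$$0\le\omega\big(y(s_i)-y_i\big)\le\varepsilon_r\big(y(s_i)-y_*\big),\qquad i=0,\dots,N.$$
*Thus the Gauss and Radau IIA methods give lower bounds, and the Lobatto IIIA and left Radau methods give upper bounds.*

2. *Let $f$ also depend on $x$ and be $C^2$ with positive semidefinite Hessian on an open set $\Omega$. Let $\mathcal D$ be a convex set. Suppose that every $(x,y^0)\in\mathcal D$ satisfies the hypotheses above with the same $\Theta_*$, and that $\{x\}\times[y^0,\infty)\subset\Omega$. Then $y_N$ is $C^2$ and convex on $\mathcal D$, and nondecreasing in $y^0$.*

*Proof.* We show by induction that

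$$0\le\omega\big(\Theta(y^0)+s_i-\Theta(y_i)\big)\le\varepsilon_rs_i. \tag{14}$$

If $\omega=1$, then $r\ge3$ and $\varepsilon_r\le\frac5{26}<\frac15$. Hence, for both signs, (13) and (14) imply $\Theta(y_i)\ge\Theta_*+\frac45s_i\ge2h_i$. Proposition 4.4 therefore applies to the next step and gives (14) for $i+1$.

Since $Y$ is increasing and concave with $Y(0)=0$, a relative change of its argument by at most $\varepsilon_r$ changes its value by at most the same relative amount. This proves the first claim.

By (6), $h_i|\partial_yf|\le\frac14$ holds at all stages. Hence Lemma 2.1 applies with $\gamma=2$, by Lemma 2.2. In the local $C^2$ solution that it provides, a stage with $c_j=0$ equals the starting value, and the other stages remain above it. By the uniqueness in Lemma 4.2, this local solution is the one we use at nearby points of $\mathcal D$. The chain rule now shows inductively that $y_i$ has a positive semidefinite Hessian and that $\partial_{y^0}y_i\ge0$. ∎

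Condition (13) does not involve $n$ and allows the steps to grow geometrically. The stage equations can be solved by the iteration in the proof of Lemma 4.2, which contracts by the factor $\frac14$.

**EXAMPLE 4.6.** Complete monotonicity of $f$ cannot replace Assumption 2. Let $f(y)=e^{-y}$ and $y^0=0$, so that $y(h)=\ln(1+h)$. The Gauss method with two stages has $u(t)=ht-\frac12h^2t^2+O(h^3)$. The coefficient of $t^4$ in $(e^u)'$ is $h^5/4+O(h^6)$, and $E[t^4]=1/180$. Hence

$$e^{y_1}-1-h=E[(e^u)']=h^5/720+O(h^6).$$

For small $h$, the method therefore gives an upper bound instead of a lower bound.

## 5. Application – Stationary Gas Transport

We use the model of [7, Section 4]. A pipe has length $L$, diameter $D$, cross-section $A$, constant friction coefficient $\lambda$, and slope $\sigma$. The speed of sound is $c$, and $g_0$ is the gravitational acceleration. For a mass flow $q\ge0$, set

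$$m=\frac{cq}{A},\qquad\kappa=\frac{2Dg_0\sigma}{\lambda c^2}.$$

If $s$ is measured from the outlet against the flow, the stationary isothermal Euler equation reads

$$\partial_sp=f(q,p)=\frac{\lambda}{2D}\,\frac{p\,(m^2+\kappa p^2)}{p^2-m^2}=\frac{\lambda}{2D}\Big[\kappa p+\frac{1+\kappa}{2}\Big(\frac{m^2}{p-m}+\frac{m^2}{p+m}\Big)\Big]. \tag{15}$$

For $\kappa\ge-1$, the function $f$ is convex on $\{p>|m|\}$. Let $F(p,q)$ be the inlet pressure that belongs to the outlet pressure $p$. As in [7], we bound the Mach number $M=m/p$ by $0.8$ and write

$$\mathcal D=\{(p,q):p>0,\ 0\le m\le0.8\,p\}.$$

### 5.1. Horizontal Pipes

Let $\kappa=0$. We use the grid

$$s_i=\min\Big\{L,\ \frac{D}{7\lambda}\big(1.4^{\,i}-1\big)\Big\},\qquad N=\Big\lceil\frac{\ln(1+7\lambda L/D)}{\ln1.4}\Big\rceil. \tag{16}$$

For $n\ge2$, let $p_n^\ell$ be the result of the Gauss method with $n$ stages, and $p_n^u$ the result of the Lobatto IIIA method with $n+1$ stages.

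**COROLLARY 5.1.** *The functions $p_n^\ell$ and $p_n^u$ are $C^2$, convex, and nondecreasing in both arguments on $\mathcal D$. They satisfy*

$$(1-\varepsilon_{2n})F\le p_n^\ell\le F\le p_n^u\le(1+\varepsilon_{2n})F,\qquad\varepsilon_{2n}\le10\cdot13^{-n}.$$

*Proof.* For $q>0$, formula (15) shows that Assumption 2 holds with $y_*=m$. Integration gives

$$\Theta=\frac D\lambda\big(M^{-2}-1+2\ln M\big),$$

which is the choking length of the pipe flow. It decreases in $M$ and exceeds $0.116\,D/\lambda$ at $M=0.8$. The grid (16) satisfies (13) with $\Theta_*=4D/(35\lambda)<0.116\,D/\lambda$. Hence Theorem 4.5 applies on $\mathcal D\cap\{q>0\}$.

For $q=0$, all stages equal $p$. By (4), the stages of a step differ from its starting value $y$ by at most $hf(q,y)$, so they tend to $p$ as $q\to0$. For small $q$, they therefore agree with the local solution of Lemma 2.1 at $q=0$. This extends the claims to $q=0$.

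Finally, both functions are convex in $q$ and minimal at $q=0$, so they are nondecreasing in $q$. ∎

Corollary 5.1 supplies the properties of the estimators that are used in [7, Section 4.3], with $n$ as the refinement parameter. A relative tolerance $\varepsilon<\frac12$ requires

$$O\big(\log(2+\lambda L/D)\,\log(1/\varepsilon)\big)$$

stages in total. In contrast, [7, Lemma 4.7] requires at least $6.25\,\lambda L/D$ steps of second order on the same domain.

For example, the initial grids for GasLib-40 in [7] have at most 7961 points per pipe, so that $\lambda L/D\le1274$. Then (16) has at most 28 steps. With $n=7$, each bound is within $10^{-7}F$ of $F$ on all of $\mathcal D$. These are a priori counts for implicit methods, not run time measurements.

**REMARK 5.2.** Theorem 4.5 also covers horizontal subsonic flow with a density proportional to $p^\nu$, where $0<\nu\le1$. In this case, $f=q^2/(C_1p^\nu-C_2q^2/p)$ with $C_1,C_2>0$. The denominator is concave in $(p,q)$, so $f$ is convex where it is positive. As a function of $p$, the denominator maps the upper half-plane into itself. Hence Assumption 2 holds for $q>0$, with the sonic pressure as $y_*$.

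### 5.2. Inclined Pipes

For $\kappa\ne0$ and $q=0$, equation (15) is linear. The Gauss and Lobatto IIIA methods of the same order then give the same value [9], so Corollary 5.1 does not carry over. The methods of Section 3 do apply on the convex set

$$\mathcal D_+=\{(p,q)\in\mathcal D:q>0,\ m^2+\kappa p^2>0\},$$

on which the pressure falls in the direction of the flow.

For $m>0$, write $f=mf_1(p/m)$. Continue $f_1$ from $[\frac54,\infty)$ to a convex $C^2$ function on $\mathbb R$ with $|f_1'|\le B$. The continued $f$ is convex with $|\partial_pf|\le B$. Exact solutions starting in $\mathcal D_+$ are increasing in $s$ and are therefore unaffected.

**PROPOSITION 5.3.** *Let $\kappa>-1$. For every even $r\ge2$, there is $h_r>0$ such that, for step sizes up to $h_r$, the two methods of Theorem 3.2 give a convex lower and a convex upper bound of order $r$ for $F$ on $\mathcal D_+$.*

*Proof.* By Theorem 3.2 and Corollary 2.3, it suffices to show that all odd derivatives of the solution $p(s)$ are nonnegative.

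Let $\kappa\le0$. Then $f>0$ along the solution, and $(-1)^j\partial_p^jf\ge0$ for $j\ge1$ by (15). Induction with Faà di Bruno's formula gives $(-1)^{j-1}p^{(j)}\ge0$ for all $j\ge1$.

Let $\kappa>0$. Set $\gamma=\lambda\kappa/(2D)$, $w=m^2/(\kappa p^2)\in(0,1/\kappa)$, and $H(w)=(1+w)/(1-\kappa w)$. Then $p'=\gamma pH$ and $w'=-2\gamma wH$. Hence

$$p''=\gamma^2p\Big(H^2-w\frac{d}{dw}H^2\Big)=\gamma^2\big(p-p\,Q(w)\big).$$

The Taylor coefficients of $H$ are nonnegative and $H(0)=1$. Therefore $Q$ is a power series with nonnegative coefficients and no constant term.

Since $-(pw^k)'=(2k-1)\gamma pw^kH$, the operator $-\partial_s$ maps functions of the form $p\,Q(w)$ with such a $Q$ to functions of the same form. So all odd derivatives of $p\,Q(w)$ are nonpositive. It follows that $p^{(2j+1)}\ge\gamma^2p^{(2j-1)}$ for $j\ge1$, and $p'>0$ completes the proof. ∎

## 6. Outlook

For scalar equations, neither convexity nor a guaranteed side limits the order of a Runge–Kutta scheme. Under a sign condition on one derivative of the solution, an even order $r$ costs exactly $r$ stages. For Stieltjes right-hand sides, the Gauss methods give lower bounds at the maximal order $2n$, on a grid that does not depend on $n$.

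Several questions remain open. The step size bound in Theorem 3.2 depends on $r$, and we have not made it explicit. We do not treat descending pipes along which the pressure rises, for which [7] gives second order bounds. We also do not know whether the one-sidedness in Proposition 4.4 needs a step size restriction at all. Systems of ODEs and the effect of the new estimators on the run time of branch-and-bound are left for future work.
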